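# Learning a Diverse Logistic Regression Ensemble at the Cost of a Single Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging $G$ diverse models divides their variance by $G$, but selecting $G$ models of $s$ genes each is usually charged $Gs\log p/n$. We show that this charge can be avoided. For every distribution of bounded predictors, we construct a logistic regression estimator that competes with all ensembles of sparse models. Beyond the cost of one model, it pays only for the overlap between the models and for the part of their variance that can be predicted from genes they do not use. If $G$ disjoint models measure the signal with unpredictable errors, the excess risk is $O(1/G+s\log(pn)/n)$, with no structure imposed on the remaining genes. Earlier guarantees of this generality stop at $n^{-1/2}$. A matching lower bound determines the minimax risk for each ensemble size. Under the bipartite planted clique conjecture, no polynomial-time method improves the exponent $1/2$.

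*Keywords:* Ensemble size; Masked prediction; Minimax rate; Oracle inequality; Split modeling.

## 1 Introduction

A gene expression study often supports many signatures that predict the outcome equally well and share few genes (Ein-Dor et al., 2005). Christidis, Van Aelst and Zamar (2021) turn this multiplicity into a classifier. Their split logistic regression fits $G$ sparse models jointly, penalizes their overlap, and averages their linear predictors. In their experiments, accuracy rises with $G$ and then levels off. Their theorem, however, gives the rate $\sqrt{\log p/n}$ of a single Lasso and does not improve with $G$.

There is a basic obstacle to a better theorem. Averaging $G$ given models with uncorrelated errors leaves a variance of order $1/G$. When the models are chosen from the data, selecting their $Gs$ genes costs $Gs\log p/n$. No choice of $G$ makes the sum smaller than $\sqrt{s\log p/n}$. The question is whether every additional model must really be paid for.

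We show that it need not be. The price of an ensemble is governed by its *predictable variance* $\Delta$. This measures how much of a model's deviation from the ensemble can be predicted from the genes outside that model. For disjoint models with bounded coefficients, we attain the rate

$$
\frac1G+\frac{s\log(pn)}{n}+\sqrt{\frac{\Delta\, s\log(pn)}{n}}
$$

under no assumption on the design other than boundedness. When the errors of the models are independent measurement noise, $\Delta$ is $O(1/G)$. The variance is then divided by $G$, while only one model is paid for. Combined with the two classical rates, this bound is minimax optimal.

The gain comes from the predictors alone. Describing an ensemble takes about $Gs\log p$ bits. But a diverse ensemble makes $G$ checkable claims about each sample, namely that each model can be forecast by the others. A forecaster of masked genes that tests all ensembles at once therefore pays $Gs\log p$ over $Gn$ checks, and $G$ cancels. When $\Delta$ is small, its forecast of *one* member already approximates the *whole* ensemble, and the labels are needed only to choose that member.

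Section 2 reviews existing guarantees. Section 3 states the main theorem, and Section 4 constructs the estimator. Section 5 applies the theorem to hidden pathways. Section 6 gives the minimax rate and the computational barrier, and Section 7 discusses what remains open. The proofs are in the Appendix.

## 2 Guarantees for High-Dimensional Classification Methods

We observe $3n$ independent copies $(x_i,y_i)$ of $(x,y)\in[-1,1]^p\times\{-1,1\}$, where $n,p\ge2$. An intercept is a coordinate equal to one. Let $S(t)=e^t/(1+e^t)$ and

$$
\mathcal L(t,y)=\log(1+e^{-yt}),\qquad \mathcal V(f)=\mathbb E\,\mathcal L(f(x),y),\qquad \mathcal E(f)=\mathcal V(f)-\inf_{f'}\mathcal V(f'),
$$

where the infimum is over all measurable functions. We write $\|f\|^2=\mathbb Ef(x)^2$ and $L=\log(pn)$. The letters $C$ and $c$ denote positive absolute constants.

### 2.1 Sparse Methods

An average of $G$ models with $s$ genes each is a model with at most $Gs$ genes. Subset selection competes with it at cost $Gs\log p/n$. For bounded $\ell_1$ norm, the Lasso does so at cost $\sqrt{\log p/n}$ (Bühlmann and van de Geer, 2011). The latter is the optimal rate of convex aggregation for large $p$ (Tsybakov, 2003).

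Faster rates for dense signals are known under additional structure. Principal component regression assumes that the whole predictor vector follows a factor model (Bing et al., 2020). Supervised principal components allow an unknown subset of genes, but rely on marginal screening to find it (Bair et al., 2006).

### 2.2 Ensemble Methods

Split ensembles were introduced for linear regression by Christidis et al. (2020), and an $\ell_0$ version is given by Christidis, Van Aelst and Zamar (2022). General bounds for data-driven ensembles use the total variance

$$
V=\frac1G\sum_{g=1}^G\|f_g-\bar f\|^2
$$

of the models around their mean. Examples are the margin bounds of Koltchinskii and Panchenko (2005) and Theorem 3.1 of Dai, Rigollet and Zhang (2012). For a grid of $s$-sparse regression models, the latter yields the cost $\sqrt{VsL/n}+sL/n$. These bounds charge for all disagreement between the models, including the noise that averaging removes.

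Predicting one block of variables from the others is a known way to remove such noise (Ando and Zhang, 2007; Batson and Royer, 2019; Lee et al., 2020). In that work the blocks are given, and the regression of one block on the rest must still be learned. Wortsman Zurich et al. (2026) analyze a linear version by random matrix theory. In our setting the blocks are unknown, and that regression may be an arbitrary function of $p\gg n$ variables. To our knowledge, no rate better than $n^{-1/2}$ has been published in this generality.

## 3 Diverse Ensembles and Their Predictable Variance

Fix $B\ge1$. A *member* of size $s$, with $1\le s\le p/2$, is a pair $a=(\mathcal M,\beta)$. Here $\mathcal M$ is a set of $s$ genes, $\beta\in\mathbb R^p$ vanishes outside $\mathcal M$, and $\|\beta\|_\infty\le B/s$. In particular, $\|\beta\|_1\le B$.

An *ensemble* consists of any number $G$ of members $(\mathcal M_g,\beta^g)$ of a common size, together with a shared vector $\gamma$ with $\|\gamma\|_1\le B$. The shared vector carries the intercept and any genes that all models need. The models and their average are

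$$
f_g(x)=x^T\gamma+h_g(x),\qquad h_g(x)=x^T\beta^g,\qquad \bar f=x^T\gamma+\bar h,\qquad \bar h=\frac1G\sum_g h_g .
$$

We measure diversity in two ways. The *overlap* is

$$
\Omega=\frac1{sG^2}\sum_{g,g'}|\mathcal M_g\cap\mathcal M_{g'}| .
$$

This is the diversity penalty of split logistic regression applied to the indicators of the gene sets, normalized and with the diagonal included. It equals $1/G$ for disjoint members. By the Cauchy–Schwarz inequality, $s/p\le\Omega\le1$.

The *predictable variance* is

$$
\Delta=\frac1G\sum_g\|\delta_g\|^2,\qquad \delta_g=\mathbb E\big[f_g(x)-\bar f(x)\,\big|\,x_j,\ j\notin\mathcal M_g\big].
$$

It does not involve the response. It satisfies $\Delta\le V$, and it can be of order $1/G$ while $V$ is of order one.

**Theorem 1.** *The estimator $\hat f$ of Section 4 depends only on the data, on $B$ and on internal randomization. It is a linear predictor $\hat f(x)=x^T\hat\beta$ with $\|\hat\beta\|_1\le2B$. For every distribution of $(x,y)$ and every ensemble,*

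$$
\mathbb E\,\mathcal E(\hat f)\le 2\,\mathcal E(\bar f)+C\left\{B^2\Omega+\frac{B^2(s+\|\gamma\|_0)L}{n}+\sqrt{\frac{B\Delta sL}{n}}\right\}. \tag{1}
$$

The logistic model may be misspecified, and no eigenvalue condition is imposed. The estimator is not told $G$, $s$, $\Omega$ or $\Delta$. The total number of genes used by the members does not appear in (1).

For $p\ge n$, the theorem contains the usual sparse inequality. The $p$ members $(\{j\},0)$ have $\Omega=1/p$ and $\Delta=0$, so that for every $\gamma$ with $\|\gamma\|_1\le B$,

$$
\mathbb E\,\mathcal E(\hat f)\le2\,\mathcal E(x^T\gamma)+CB^2(1+\|\gamma\|_0)L/n. \tag{2}
$$

## 4 Algorithm

The estimator has three stages, each using $n$ observations. Only the last uses labels.

**Stage 1: forecasting masked genes.** This stage combines the specialists of Freund et al. (1997), the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), and the fixed-point forecast of Vovk, Takemura and Shafer (2005).

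A *grid member* is a member whose coefficients are multiples of $B/(sn)$. There are at most $(p(2n+1))^s\le e^{2sL}$ of size $s$. For each $N\le p$ and $s\le p/2$, we run the following procedure.

**Algorithm 1.** Set $T=\lceil p/s\rceil$ and $\eta=s/(144B^2)$. Give each $N$-tuple of grid members two *experts*, each of initial weight one. For a tuple, put

$$
\bar\beta=\frac1N\sum_g\beta^g,\qquad \lambda_g=\frac1s\sum_{g'}|\mathcal M_g\cap\mathcal M_{g'}|\ge1 .
$$

Make one *pass* over each of $x_1,\dots,x_n$, carrying the weights forward. All indices below are independent and uniform on $\{1,\dots,p\}$. A pass over $x$ has two parts.

1. Draw $K_1,\dots,K_T$ and read these coordinates of $x$. Each tuple computes its estimate $\hat h=(p/T)\sum_l\bar\beta_{K_l}x_{K_l}$ of $x^T\bar\beta$.

2. For $t=1,\dots,T$:

   (a) For each tuple, let $I_g$ indicate that no index drawn so far in this pass lies in $\mathcal M_g$. For $v\in[-1,1]^p$, let $r_g=\hat h-v^T\beta^g$ and $\bar r=N^{-1}\sum_gI_gr_g$. The two experts of the tuple propose
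   $$
   u(v)=\eta\sum_g\frac{I_gr_g}{\lambda_g}\,\beta^g\qquad\text{and}\qquad u(v)=\eta\,\bar r\sum_gI_g\beta^g .
   $$
   For expert $e$, let $d_e(v)$ be its proposal with each coordinate clipped to $[-\frac14,\frac14]$.

   (b) With current weights $\omega_e$, choose a forecast $v\in[-1,1]^p$ such that
   $$
   \sum_e\omega_e\,d_{e,j}(v)\,(\xi-v_j)\le0\qquad\text{for all }j\text{ and all }\xi\in[-1,1]. \tag{3}
   $$

   (c) Draw $J$, read $x_J$, and multiply each $\omega_e$ by $1+d_{e,J}(v)(x_J-v_J)$.

A solution of (3) exists. The map that clips $v+\sum_e\omega_ed_e(v)$ to $[-1,1]^p$ is continuous, so it has a fixed point by Brouwer's theorem. Every fixed point satisfies (3), and we take the lexicographically smallest.

For a new vector $x$, replay a pass over $x$ with fresh indices, starting from the weights held just before pass $i$. Let $v_{i,t}(x)$ be the forecast at step $t$ of this replay. The *surrogate* of a member $a=(\mathcal M,\beta)$ is

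$$
F_a(x)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E_{\rm ind}\big[v_{i,t}(x)^T\beta\ \big|\ \text{the first }T+t-1\text{ indices avoid }\mathcal M\big],
$$

where $\mathbb E_{\rm ind}$ averages over the fresh indices. Thus $F_a$ forecasts the member without reading its genes, and $|F_a|\le B$.

A *committee* is a probability vector $\alpha$ on the grid members whose entries are multiples of $1/n$. Its surrogate is $F_\alpha=\sum_a\alpha_aF_a$. The next result is the core of the paper.

**Proposition 1.** *Take any ensemble with members of size $s$, and run Algorithm 1 with $N=\lceil1/\Omega\rceil$. For each $k\ge1$ there is a nonrandom committee $\alpha$ with at most $k$ members such that*

$$
\mathbb E\|F_\alpha-\bar h\|^2\le C\left(\frac\Delta k+B^2\Omega+\frac{B^2sL}{n}\right).
$$

**Stage 2: returning to linear predictors.** We approximate every $F_\alpha$ by exponentiated gradient descent (Kivinen and Warmuth, 1997). Write $\tilde x=B(x,-x)\in\mathbb R^{2p}$, and let $q_{n+1}$ be the uniform probability vector. For $i=n+1,\dots,2n$, set

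$$
q_{i+1,j}\propto q_{i,j}\exp\left\{-\frac{(q_i^T\tilde x_i-F_\alpha(x_i))\,\tilde x_{ij}}{2B^2}\right\}.
$$

Then $H_\alpha(x)=n^{-1}\sum_{i=n+1}^{2n}q_i^T\tilde x$ is linear in $x$, with coefficients of $\ell_1$ norm at most $B$.

**Stage 3: using the labels.** The candidates are all functions $f=H_\alpha+x^T\gamma$. Here $N$, $s$ and $\alpha$ are arbitrary, $\|\gamma\|_1\le B$, and the entries of $\gamma$ are multiples of $B/(pn)$. If $\alpha$ has $k$ members, put $\Lambda(f)=6(ks+\|\gamma\|_0)L$. The estimator $\hat f$ is a candidate minimizing

$$
\sum_{i=2n+1}^{3n}\mathcal L(f(x_i),y_i)+10B\,\Lambda(f).
$$

## 5 Application to Hidden Pathways

Suppose that the disease depends on an unobserved score $z$, which several disjoint signatures measure with error.

**Corollary 1.** *Suppose that $\mathbb P(y=1\mid x,z)=S(x^T\gamma+z)$ with $\|\gamma\|_1\le B$. Suppose also that there are $G$ disjoint members of size $s$ with*

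$$
\mathbb E\big[x^T\beta^g\,\big|\,z,\ (x_j)_{j\notin\mathcal M_g}\big]=z,\qquad1\le g\le G .
$$

*Then*

$$
\mathbb E\,\mathcal E(\hat f)\le CB^2\left(\frac1G+\frac{(s+\|\gamma\|_0)L}{n}\right).
$$

*Proof.* The errors $h_g-z$ are orthogonal and have second moments at most $B^2$. Hence $\mathbb E(\bar h-z)^2\le B^2/G$. Since $\delta_g$ is a conditional expectation of $z-\bar h$, we get $\Delta\le B^2/G$.

No function of $x$ has a smaller risk than $x^T\gamma+z$. Since $S'\le1/4$,

$$
\mathcal E(\bar f)\le\mathcal V(\bar f)-\mathbb E\,\mathcal L(x^T\gamma+z,y)\le\frac{B^2}{8G}. \tag{4}
$$

Now apply (1) with $\Omega=1/G$. ∎

For example, let $z$ be a linear combination of $s$ pathway activities. Let each pathway have $G$ marker genes, each equal to the activity plus noise that has mean zero given the pathways and all other genes. Taking one marker per pathway in each member satisfies the hypothesis.

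The markers and the noise distributions are unknown. The other genes may follow any number of stronger factors, and may be more correlated with the response than any marker. Once $G\ge n/(sL)$, the rate is $sL/n$ for bounded $B$ and $\gamma=0$. This is the rate of subset selection when the $s$ activities themselves are among the measured predictors.

## 6 The Number of Models

### 6.1 Results

Take $B=1$. Let $\mathcal P(G,s,D)$ be the set of distributions with $\mathbb P(y=1\mid x)=S(\bar f(x))$ for some ensemble of $G$ disjoint members of size $s$, with $\gamma=0$ and $\Delta\le D$.

**Theorem 2.** *Let $G\ge2$, $1/G\le D\le1$, $n\ge L$ and $p\ge\max\{n,(8Gs)^4\}$. Up to absolute constants,*

$$
\inf_{\tilde f}\ \sup_{\mathcal P(G,s,D)}\mathbb E\,\mathcal E(\tilde f)\ \asymp\ \min\left\{\frac{GsL}{n},\ \sqrt{\frac Ln},\ \frac1G+\frac{sL}{n}+\sqrt{\frac{DsL}{n}}\right\},
$$

*where the infimum is over all estimators. The estimator $\hat f$ attains this rate for all such $G$, $s$ and $D$ simultaneously.*

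For $D=1$, the third term is never smaller than the second. Disjoint supports alone therefore give no gain over the classical rates.

For $D=1/G$ and $s\le\sqrt{n/L}$, there are three regimes.

| Number of models | Minimax excess risk |
|---|---|
| $G\le\sqrt{n/L}$ | $\min\{GsL/n,\ \sqrt{L/n}\}$ |
| $\sqrt{n/L}\le G\le n/(sL)$ | $1/G$ |
| $G\ge n/(sL)$ | $sL/n$ |

In the middle regime the problem becomes easier as the number of nonzero coefficients grows. The improvement stops at $G\asymp n/(sL)$.

### 6.2 Computational Cost

Algorithm 1 has exponentially many experts. The next theorem gives evidence that no efficient substitute exists.

In the bipartite planted clique problem, one must distinguish an $m\times m'$ matrix of independent fair signs from such a matrix with a random $k\times k'$ submatrix set to $+1$. We use the following conjecture (Brennan and Bresler, 2020, Conjecture 2.3). If $m$ and $m'$ are polynomially related, $k=o(\sqrt m)$ and $k'=o(\sqrt{m'})$, then no randomized polynomial-time test has both error probabilities tending to zero.

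**Theorem 3.** *Assume this conjecture, and fix $0<\varepsilon<1/2$. Consider the distributions of Corollary 1 with $G=n$, $s=B=1$, $\gamma=0$ and $p=n^3$. No estimator that is trained and evaluated in polynomial time has expected excess risk at most $n^{-1/2-\varepsilon}$ on all of them for all large $n$.*

On the same distributions, $\hat f$ has excess risk $O(\log n/n)$. Under the conjecture, the exponent $1/2$ in the theorem of Christidis, Van Aelst and Zamar (2021) is thus optimal among efficient methods, although it is not statistically optimal.

## 7 Discussion and Future Directions

The statistical price of a data-driven ensemble of sparse models is controlled by its overlap, its predictable variance and the size of one member. Noise that is private to a member can be averaged away without paying for the selection of further members.

The estimator is a theoretical construction. We do not claim that the minimizer of the split objective attains (1). Optimality is proved for bounded $B$, and the best dependence on $B$ is open. Theorem 3 is conditional and concerns worst-case designs. It would be useful to find weak conditions under which an efficient masked predictor can replace Stage 1.

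## Appendix

- **Appendix A** proves Proposition 1 and Theorem 1.
- **Appendix B** proves Theorem 2.
- **Appendix C** proves Theorem 3.

## A The Oracle Inequality

### A.1 Preliminaries

We use Maurey's sampling argument (Pisier, 1981). If $\bar Z$ is the mean of $k$ independent copies of a random element $Z$ of a Hilbert space, then $\mathbb E\|\bar Z-\mathbb EZ\|^2\le\mathbb E\|Z\|^2/k$. The four lemmas below are variants of standard facts.

**Lemma 1.** *Let $e_1,\dots,e_N$ lie in a Hilbert space, with mean $\bar e$ and mean norm $\sigma$. Some convex combination of at most $k$ of them has squared norm at most $\|\bar e\|^2+4\sigma^2/k$.*

*Proof.* Assume $\sigma>0$, and put $w_g=2\sigma/(\|e_g\|+\sigma)$. The numbers $1/(Nw_g)$ sum to one. Draw $g_1,\dots,g_k$ independently from them, and let $Z=k^{-1}\sum_lw_{g_l}e_{g_l}$ and $W=k^{-1}\sum_lw_{g_l}$.

We have $\mathbb EZ=\bar e$ and $\|w_ge_g\|\le2\sigma$, so $\mathbb E\|Z\|^2\le\|\bar e\|^2+4\sigma^2/k$. Also $\mathbb EW^2\ge(\mathbb EW)^2=1$. Some draw satisfies $\|Z/W\|^2\le\mathbb E\|Z\|^2/\mathbb EW^2$. ∎

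**Lemma 2.** *For bounded $f$ and $f'$, we have $\mathcal E(f)\le\frac32\mathcal E(f')+\frac38\|f-f'\|^2$.*

*Proof.* Let $p^*(x)=\mathbb P(y=1\mid x)$. Taylor's theorem gives

$$
\mathcal E(f)\le\mathcal E(f')+\mathbb E[(S(f')-p^*)(f-f')]+\tfrac18\|f-f'\|^2 .
$$

Pinsker's inequality gives $\|S(f')-p^*\|^2\le\mathcal E(f')/2$. The middle term is therefore at most $\frac12\mathcal E(f')+\frac14\|f-f'\|^2$. ∎

**Lemma 3** (after Kivinen and Warmuth, 1997). *Conditionally on Stage 1, for every $\beta$ with $\|\beta\|_1\le B$,*

$$
\mathbb E\|H_\alpha-F_\alpha\|^2\le2\|x^T\beta-F_\alpha\|^2+8B^2\log(2p)/n .
$$

*Proof.* Write $x^T\beta=q^T\tilde x$ for a probability vector $q$. Let $\ell_i(q)=(q^T\tilde x_i-F_\alpha(x_i))^2$ and $\nabla_i=\nabla\ell_i(q_i)$, so that $\|\nabla_i\|_\infty^2\le4B^2\ell_i(q_i)$. Stage 2 uses the step size $\kappa=1/(4B^2)$. By Hoeffding's lemma,

$$
\mathrm{KL}(q,q_i)-\mathrm{KL}(q,q_{i+1})\ge\kappa\nabla_i^T(q_i-q)-\tfrac{\kappa^2}2\|\nabla_i\|_\infty^2\ge\kappa\big\{\tfrac12\ell_i(q_i)-\ell_i(q)\big\}.
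$$

Summing gives $\sum_i\ell_i(q_i)\le2\sum_i\ell_i(q)+8B^2\log(2p)$. Take expectations, use the independence of $q_i$ and $x_i$, and apply Jensen's inequality. ∎

**Lemma 4** (after Barron and Cover, 1991; Zhang, 2006). *Conditionally on Stages 1 and 2, every candidate $f$ satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le\tfrac43\big\{\mathcal E(f)+10B\Lambda(f)/n\big\}.
$$

*Proof.* For given $k$, $s$ and $s_0=\|\gamma\|_0$, the number of candidates is at most

$$
p\,(ne^{2sL})^k(2p^2n)^{s_0}\le e^{4ksL+2s_0L}.
$$

As $e^L\ge4$, this gives $\sum_fe^{-\Lambda(f)}\le1$.

Let $\ell_f=\log\{\mathbb P(y\mid x)/S(yf(x))\}$. Then $\mathbb E\ell_f=\mathcal E(f)$, $\mathbb Ee^{-\ell_f}\le1$ and $\ell_f\le2B+1$. Put $\phi(t)=e^{-t}-1+t$, so that $\mathbb E\phi(\ell_f)\le\mathcal E(f)$. Let $\kappa=1/(10B)$.

For $t\le0$, the power series gives $\phi(\kappa t)\le\kappa^2\phi(t)$. For $t\ge0$, we have $\phi(\kappa t)\le\kappa^2t^2/2$ and $\phi(t)\ge t^2/(2+t)$. Hence

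$$
\phi(\kappa\ell_f)\le\kappa^2(B+\tfrac32)\phi(\ell_f)\le\tfrac\kappa4\phi(\ell_f),
$$

and so $\mathbb Ee^{-\kappa\ell_f}\le\exp\{-\frac34\kappa\mathcal E(f)\}$. It follows that

$$
\mathbb E\sum_f\exp\Big\{\tfrac34\kappa n\,\mathcal E(f)-\kappa\sum_{i>2n}\ell_f(x_i,y_i)-\Lambda(f)\Big\}\le1 .
$$

Keep only the term of $\hat f$ and apply Jensen's inequality. The claim follows because $\hat f$ minimizes $\kappa\sum_{i>2n}\ell_f(x_i,y_i)+\Lambda(f)$. ∎

### A.2 Proof of Proposition 1

Note that $N\le p$ and $1/N\le\Omega\le2/N$. Put $\rho=B^2(1/N+sL/n)$.

**Step 1: reduction to a tuple of the algorithm.** Draw $N$ members independently and uniformly from the ensemble, and mark the quantities of the new ensemble with a prime. Then

$$
\mathbb E\,\Omega'\le\frac1N+\Omega\le\frac3N,\qquad\mathbb E\|\bar h'-\bar h\|^2\le\frac{B^2}N,\qquad\mathbb E\Delta'\le2\Delta+\frac{2B^2}N .
$$

The last bound holds because conditional expectation is a contraction in $L^2$. By Markov's inequality, some draw meets all three bounds up to a factor four.

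Round its coefficients toward zero to the grid. This keeps the gene sets and moves each $h_g$ by at most $B/n$. We obtain an $N$-tuple of grid members with

$$
\sum_g\lambda_g=N^2\Omega'\le12N,\qquad\|\bar h'-\bar h\|^2\le C\rho,\qquad\Delta'\le C(\Delta+\rho).
$$

From now on all symbols refer to this tuple, and we drop the primes. It suffices to prove the bound $C(\Delta/k+\rho)$ for it.

For any real numbers $c_g$, the inequality $2|c_gc_{g'}|\le c_g^2+c_{g'}^2$ gives

$$
\Big\|\sum_gc_g\beta^g\Big\|_2^2\le\frac{B^2}{s^2}\sum_{g,g'}|c_gc_{g'}|\,|\mathcal M_g\cap\mathcal M_{g'}|\le\frac{B^2}s\sum_g\lambda_gc_g^2. \tag{5}
$$

**Step 2: sampling errors.** When the forecast at step $t$ is chosen, $m=T+t-1\le3p/s$ indices have been drawn. Since $s/p\le1/2$,

$$
\pi_t:=\mathbb P(I_g=1)=(1-s/p)^m\ge1/64 .
$$

Given $x$, the estimate $\hat h$ has mean $\bar h(x)$. By (5),

$$
\mathbb E(\hat h-\bar h)^2\le\frac pT\|\bar\beta\|_2^2\le\frac{12B^2}N. \tag{6}
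$$

Next, $\mathbb E[I_gI_{g'}]=\{1-(2s-|\mathcal M_g\cap\mathcal M_{g'}|)/p\}^m$. The mean value theorem gives

$$
0\le\mathbb E[I_gI_{g'}]-(1-2s/p)^m\le3|\mathcal M_g\cap\mathcal M_{g'}|/s .
$$

The numbers $h_g-\bar h$ are independent of the indices, bounded by $2B$, and sum to zero. The constant $(1-2s/p)^m$ therefore cancels when we expand the square, and

$$
\mathbb E\Big(\frac1N\sum_gI_g(h_g-\bar h)\Big)^2\le\frac{12B^2}{N^2}\sum_g\lambda_g\le\frac{144B^2}N. \tag{7}
$$

**Step 3: no expert gains much.** By (3), the total weight never increases. All weights are positive, so each final weight is at most the number of experts. That number is at most $2e^{2NsL}$.

Consider an expert whose proposal at the chosen forecast is $u$, with clipped version $d$. We have $|u_j-d_j|=(|u_j|-\frac14)_+\le u_j^2$ and $|x_j-v_j|\le2$. Using $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$,

$$
\log\{1+d_J(x_J-v_J)\}\ge u_J(x_J-v_J)-6u_J^2 .
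$$

The index $J$ is uniform and independent of $(x,u,v)$. Let $\mathbb A$ denote expectation followed by averaging over the $nT$ steps of all passes. Summing the last inequality over these steps gives

$$
\frac1{\eta N}\,\mathbb A\big[u^T(x-v)-6\|u\|_2^2\big]\le\frac{p\log(2e^{2NsL})}{\eta N\,nT}\le\frac{432B^2sL}{n}\le C\rho. \tag{8}
$$

This is where the number of members cancels.

**Step 4: the first expert.** For this expert,

$$
u^T(x-v)=\eta\sum_g\frac{I_g}{\lambda_g}\,r_g\,(r_g+h_g-\hat h),\qquad6\|u\|_2^2\le\frac\eta2\sum_g\frac{I_gr_g^2}{\lambda_g},
$$

where the inequality follows from (5).

On the event $I_g=1$, no gene of $\mathcal M_g$ has been read in the current pass. Thus $I_gr_g$ is a function of the earlier passes, the current indices and $(x_j)_{j\notin\mathcal M_g}$. The earlier passes and the indices are jointly independent of the current $x$. Consequently,

$$
\mathbb E[I_gr_g(h_g-\bar h)]=\mathbb E[I_gr_g\delta_g].
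$$

Substituting into (8),

$$
\frac1N\sum_g\frac1{\lambda_g}\,\mathbb A\Big[I_g\big\{\tfrac12r_g^2+r_g(\delta_g+\bar h-\hat h)\big\}\Big]\le C\rho .
$$

Now use $\frac12r^2+r\xi\ge\frac14r^2-\xi^2$, together with $\lambda_g\ge1$ and (6). This yields

$$
\frac1N\sum_g\frac{\mathbb A[I_gr_g^2]}{\lambda_g}\le C(\Delta+\rho). \tag{9}
$$

**Step 5: the second expert.** Let $\xi=N^{-1}\sum_gI_g(h_g-\hat h)$. By (6) and (7), $\mathbb A[\xi^2]\le C\rho$. For this expert,

$$
u^T(x-v)=\eta N\,\bar r(\bar r+\xi),\qquad6\|u\|_2^2\le6\eta^2\frac{B^2}s\cdot12N\bar r^2=\frac{\eta N}2\bar r^2 .
$$

So (8) gives $\mathbb A[\frac12\bar r^2+\bar r\xi]\le C\rho$, and therefore

$$
\mathbb A[\bar r^2]\le C\rho. \tag{10}
$$

Unlike (9), this bound does not involve $\Delta$.

**Step 6: from forecasts to surrogates.** Let $a_g=(\mathcal M_g,\beta^g)$ and $e_g=F_{a_g}-\bar h$. Use the Hilbert norm $\|e\|_*^2=\mathbb E\|e\|^2$, which averages over Stage 1 and a new vector $x$. Since $v^T\beta^g=\hat h-r_g$ and $\mathbb E_{\rm ind}I_g=\pi_t$,

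$$
e_g=\frac1{nT}\sum_{i,t}\frac1{\pi_t}\,\mathbb E_{\rm ind}\big[I_g(\hat h-\bar h-r_g)\big].
$$

The terms on the right are evaluated in the replay.

The weights before pass $i$ are independent of both $x_i$ and the new vector $x$. Hence the replay over $x$ has the same distribution as the actual pass over $x_i$. Jensen's inequality, $\pi_t\ge1/64$ and (6) give

$$
\|e_g\|_*^2\le C\,\mathbb A[I_gr_g^2]+C\rho .
$$

Averaging the formula for $e_g$ over $g$ before applying Jensen's inequality, and using (10), gives

$$
\|\bar e\|_*^2\le C\,\mathbb A[\bar r^2]+C\rho\le C\rho .
$$

By the Cauchy–Schwarz inequality and (9),

$$
\Big(\frac1N\sum_g\|e_g\|_*\Big)^2\le\Big(\frac1N\sum_g\lambda_g\Big)\Big(\frac1N\sum_g\frac{\|e_g\|_*^2}{\lambda_g}\Big)\le C(\Delta+\rho).
$$

Lemma 1 now provides nonrandom convex weights on at most $k$ members whose combined error has squared norm at most $C(\Delta/k+\rho)$. Draw $n$ members from these weights. Since $|e_g|\le2B$, some draw increases the squared norm by at most $4B^2/n$. Its empirical distribution is the required committee. ∎

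### A.3 Proof of Theorem 1

Take the committee $\alpha$ of Proposition 1. Round $\gamma$ toward zero to a vector $\gamma'$ on the grid of Stage 3, which changes $x^T\gamma$ by at most $B/n$. By Proposition 1 and Lemma 3, the candidate $f=H_\alpha+x^T\gamma'$ satisfies

$$
\mathbb E\|f-\bar f\|^2\le C\big(\Delta/k+B^2\Omega+B^2sL/n\big).
$$

Lemmas 4 and 2 then give

$$
\mathbb E\,\mathcal E(\hat f)\le2\,\mathcal E(\bar f)+C\left\{\frac\Delta k+\frac{BksL}n+B^2\Omega+\frac{B^2(s+\|\gamma\|_0)L}n\right\}.
$$

Choosing $k=1+\lfloor\sqrt{n\Delta/(BsL)}\rfloor$ proves (1). ∎

## B The Minimax Rate

Put $\tau=\sqrt{L/n}\le1$.

### B.1 Upper Bound

The third term of the minimum follows from (1). The first follows from (2), with $\gamma$ equal to the coefficient vector of $\bar f$.

For the second, Maurey's argument gives a vector $\gamma$ with $\|\gamma\|_1\le1$, $\|\gamma\|_0\le\lceil1/\tau\rceil$ and $\|x^T\gamma-\bar f\|^2\le\tau$. Apply (2) and Lemma 2.

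### B.2 Lower Bound

Let $R=\lfloor\sqrt p\rfloor$. The assumptions give $R\ge256$ and $L\le5\log R$. For an integer $K\ge1$, take independent fair signs $\zeta_{l,r}$, with $l\le K$ and $r\le R$. Put

$$
f_\theta=b\sum_{l=1}^K\zeta_{l,\theta_l},\qquad\theta\in\{1,\dots,R\}^K,\qquad b=\tfrac1{10}\min(\tau,1/K).
$$

Each gene will be a copy of one of the signs or identically zero. The design does not depend on $\theta$, and $\mathbb P(y=1\mid x)=S(f_\theta)$. We call the $K$ signs in $f_\theta$ *active*.

A Hamming ball of radius $K/2$ contains at most $2^KR^{K/2}$ points. Hence there is a set $\Theta$ with pairwise distances at least $K/2$ and $|\Theta|\ge R^{K/4}\ge4$. Distinct elements of $\Theta$ satisfy

$$
Kb^2\le\|f_\theta-f_{\theta'}\|^2\le2Kb^2 .
$$

The Kullback–Leibler divergence between the corresponding samples is at most $3n\cdot2Kb^2/8\le\frac15\log|\Theta|$. By Fano's inequality, every rule for identifying a uniform $\theta\in\Theta$ errs with probability at least $0.3$.

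Pinsker's inequality gives $\mathcal E(\tilde f)\ge2\|S(\tilde f)-S(f_\theta)\|^2$. Also $|f_\theta|\le1$, and $S'\ge1/6$ on $[-1,1]$. Applying Fano's bound to the rule that picks the nearest $S(f_\theta)$ shows that the minimax excess risk is at least $cKb^2$.

We now embed this experiment in $\mathcal P(G,s,D)$ in two ways. Gene sets are padded to size $s$ with distinct zero genes. Each design needs at most $G^2sR+Gs\le p$ genes.

**Design I: each member has its own signs.** Let

$$
m=\max\{1,\min(s,\lfloor1/(G\tau)\rfloor)\},\qquad K=Gm .
$$

Make $\lfloor s/m\rfloor$ copies of every sign, and divide the active signs into $G$ batches of size $m$. Member $g$ contains all copies of the signs in batch $g$. Its coefficients are equal, and are chosen so that $f_g$ is $Gb$ times the sum of these signs. They are at most $2Kb/s\le1/s$, and $\bar f=f_\theta$.

The signs of batch $g$ are independent of the genes outside $\mathcal M_g$. So $\delta_g$ is $-b$ times the sum of the other active signs, and $\Delta\le Kb^2\le1/G\le D$.

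If $G\tau<1$, then $Kb^2\ge c\min(Gs\tau^2,\tau)$, which proves the theorem in this case. If $G\tau\ge1$, then $Kb^2\ge c/G$.

**Design II: members use copies of the same signs.** Assume $G\tau\ge1$, and let

$$
m=\min(s,\lfloor1/\tau\rfloor),\qquad k=\max\Big\{1,\Big\lfloor\tau^{-1}\min\big(\sqrt{D/s},\,1/s\big)\Big\rfloor\Big\},\qquad K=km .
$$

Then $k\le G$, $K\le1/\tau$ and $b=\tau/10$. Make $G\lfloor s/m\rfloor$ copies of every sign, and divide the active signs into $k$ batches of size $m$. Distribute the members so that batch $l$ receives $G_l\ge G/(2k)$ of them.

A member assigned to batch $l$ uses its own $\lfloor s/m\rfloor$ copies of each sign in that batch. It equals $Gb/G_l$ times the sum of these signs. The members are disjoint, their coefficients are at most $4Kb/s\le1/s$, and $\bar f=f_\theta$.

If $k=1$, all the $f_g$ coincide and $\Delta=0$. Otherwise $\Delta\le V\le4k^2b^2m\le D$. Treating $s\ge1/\tau$ and $s<1/\tau$ separately, we find

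$$
Kb^2\ge c\min\big\{\tau,\ \max(s\tau^2,\ \tau\sqrt{Ds})\big\}.
$$

Together with the bound $c/G$ from Design I, this proves the theorem for $G\tau\ge1$. ∎

## C The Computational Lower Bound

As in Berthet and Rigollet (2013), we treat the rows of the matrix as observations. Suppose that a polynomial-time estimator $\tilde f$ attains the rate $n^{-1/2-\varepsilon}$. Take

$$
m=\lceil n\log n\rceil,\qquad k=\lfloor m\,n^{-1/2-\varepsilon/2}\rfloor,\qquad m'=p+1,\qquad k'=n+1 .
$$

The conjecture applies to these parameters. Put $\mu=k/m$, and keep the first $4n$ rows.

**The test.** Do the following for each column $j$.

1. Form labels by keeping each entry of column $j$ with probability $S(1)$ and flipping it otherwise. Use the other $p$ columns as genes.
2. Train $\tilde f$ on the first $3n$ rows.
3. On the remaining $n$ rows, compute $U_j=\sum_i\log\{2S(y_i\tilde f(x_i))\}$.

Declare the matrix planted if $\max_jU_j>2\log p$.

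**Without planting.** The labels are fair signs independent of the genes, so $\mathbb Ee^{U_j}=1$. The error probability is at most $(p+1)/p^2$.

**With planting.** Drawing $r$ balls with or without replacement from an urn with $m$ balls of two colors gives laws within total variation $4r/m$ (Diaconis and Freedman, 1980). Up to an error $o(1)$, we may therefore assume that the indicators $z_i$ of planted rows are independent Bernoulli$(\mu)$ variables.

Fix the planted columns, and let $j$ be one of them. Then $\mathbb P(y=1\mid x,z)=S(z)$. Each of the other $n$ planted genes has conditional mean $z$ given $z$ and all remaining genes. The distribution is thus one of those in the theorem.

Write $U_j=A-A'$, where

$$
A=\sum_i\log\{2S(y_iz_i)\},\qquad A'=\sum_i\log\frac{S(y_iz_i)}{S(y_i\tilde f(x_i))}.
$$

The sum $A$ has mean $c\,n\mu$ and variance $O(n\mu)$, with $n\mu\asymp n^{1/2-\varepsilon/2}$. The assumed rate and (4) give $\mathbb EA'\le n^{1/2-\varepsilon}+1/8$. Since $\mathbb Ee^{-A'}\le1$, the negative part of $A'$ has mean at most one. Hence

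$$
\mathbb E(A')_+\le n^{1/2-\varepsilon}+2=o(n\mu).
$$

By the inequalities of Chebyshev and Markov, $U_j\ge c\,n\mu/2>2\log p$ with probability tending to one. Both error probabilities of this polynomial-time test tend to zero, which contradicts the conjecture. ∎
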